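# THE REGRET OF LINEAR NOISE RANKING, UNIFORMLY IN DIMENSION AND POOL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear noise ranking (LNR) steers a diffusion model by choosing among $K$ Gaussian noises with an inner product in place of $K$ reward evaluations. Its expected loss against exact selection is known to be $\kappa\sigma^3+o(\sigma^3)$ as the noise scale $\sigma$ vanishes, with the state, the dimension $d$ and $K$ fixed. We replace this expansion by a non-asymptotic formula with absolute constants. The formula covers every ranking direction and every score with a Lipschitz gradient. Its accuracy is governed by one parameter, which involves $K$ through $\sqrt{\log K}$ and contains no factor of $d$. It recovers the cubic law, extends it to pools of size $e^{o(\sigma^{-2})}$, and describes its crossover to a quadratic law in high dimension. We deduce that LNR is minimax optimal, up to constants, among rules that see one gradient. We also show that the loss summed over a trajectory need not vanish as the schedule is refined.

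## 1 INTRODUCTION

Candidate selection aligns a pretrained diffusion model by scoring several possible next states and keeping the best (Li et al., 2025). LNR (Anonymous, 2026) avoids these evaluations by ranking the candidates along one direction. The main theorem of that work prices the shortcut at $\kappa\sigma^3+o(\sigma^3)$ per step. The limit freezes $K$, $d$ and the state, and its remainder is not quantified. Yet the method is run with thousands of candidates in thousands of dimensions, and it drives the sampler toward states where the gradient is small. We ask what linear ranking costs when none of these quantities is frozen.

The answer depends on two statistics of the score on each hyperplane orthogonal to the ranking direction: its mean slope $\alpha$ across the hyperplane and its variance $V$ within it. The expected regret is an explicit weighted integral of $\sqrt{\alpha^2+V}-\alpha$. We prove an additive error bound that always holds, and a finer bound that resolves the regret even at order $\sigma^3$. Neither assumes a continuous Hessian, a nonzero gradient, or a condition on $d$. In particular, the score need not be close to linear on the region where the candidates fall.

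We state the formula first, then derive the cubic law and the minimax regret from it. Quadratic scores show the high-dimensional crossover in closed form. We then turn to the trajectory-level rate of the summed regret, which the earlier work leaves open.

## 2 RELATED WORK

**Noise selection.** The closest result is Theorem 4.1 of Anonymous (2026), recalled in (3). We borrow its orthogonal splitting of the noise and its tie functional $\Gamma_K$. Its proof reduces the regret to a contest between the two highest linear scores, with an error that grows with $K$ and $d$. We use a different argument. Cao et al. (2026, Theorem 1 and Remark 1) expand the value of exact selection to first order under a Hessian bound $L$, with a remainder of order $\sigma^2LKd$. Our expansion (7) uses the mean and standard deviation of the score and has remainder of order $\sigma^2L\log K$.

**Order statistics and evolution strategies.** If a proxy and a score are jointly normal with correlation $\rho$, selecting on the proxy loses the fraction $1-\rho$ of the available gain. This is classical in the theory of concomitants (David and Nagaraja, 2003). Normal approximations of this kind are also standard for evolution strategies (Beyer, 2001), and Akimoto et al. (2020) give finite-dimensional error bounds on convex quadratics. We treat arbitrary smooth scores, including the regime where the jointly normal formula misses the leading constant.

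**Normal approximation.** Second-order Poincaré inequalities express the principle that a Gaussian functional with a small Hessian is nearly normal (Chatterjee, 2009; Nourdin et al., 2009). The regret can be much smaller than the error of such an approximation, so we need a relative estimate. Our interpolation is a continuous Lindeberg replacement, in the spirit of martingale embeddings (Eldan et al., 2020). We control it with the transport inequality of Talagrand (1996). Deriving exponential moments from that inequality follows Bobkov and Götze (1999).

## 3 METHOD

### 3.1 Preliminary: Linear Noise Ranking

Condition on the current state. Let $\mu\in\mathbb R^d$ and $\sigma>0$ be the mean and scale of the base transition, and let $F:\mathbb R^d\to\mathbb R$ score the next state. Choose a unit vector $w$, then draw $K\ge2$ independent noises $\epsilon^{(k)}\sim\mathcal N(0,I_d)$. The LNR index and its regret are

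$$k^{\rm lin}=\arg\max_k\langle w,\epsilon^{(k)}\rangle,\qquad \Delta=\max_kF(\mu+\sigma\epsilon^{(k)})-F(\mu+\sigma\epsilon^{(k^{\rm lin})}).\tag{1}$$

Write $g=\nabla F(\mu)$ and $a=\|g\|$. The *gradient direction* is $w=g/a$, or any unit vector if $a=0$. We call $F$ *$L$-smooth*, for $L>0$, if $\nabla F$ is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Preliminary: The Cubic Law

Let $\phi,\Phi$ be the standard normal density and distribution function. Let $M_K$ be the maximum of $K$ independent standard normals, with mean $c_K\asymp\sqrt{\log K}$. The tie functional is

$$\Gamma_K[f]=K(K-1)\int_{\mathbb R} f(v)\,\phi(v)^2\,\Phi(v)^{K-2}\,dv.\tag{2}$$

For polynomial $f$, integration by parts gives $\Gamma_K[f]=\mathbb E[M_Kf(M_K)-f'(M_K)]$. Hence

$$\Gamma_K[1]=c_K,\qquad \Gamma_K[v]=\mathbb EM_K^2-1,\qquad \gamma_K:=\Gamma_K[v^2]=\mathbb EM_K^3-2c_K.$$

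Put $\Pi=I_d-ww^\top$, $H=\nabla^2F(\mu)$, $A=\|\Pi Hw\|^2$ and $B=\|\Pi H\Pi\|_F^2$. For $L$-smooth $F\in C^2$, $a>0$ and the gradient direction, Anonymous (2026) proves

$$\mathbb E\Delta=\kappa\sigma^3+o(\sigma^3),\qquad \kappa=\frac1{2a}\Big[\gamma_KA+\frac{c_K}2B\Big],\tag{3}$$

as $\sigma\to0$ with everything else fixed.

### 3.3 Slicing the Score

We average the score over hyperplanes instead of expanding it at a point. Split $\epsilon\sim\mathcal N(0,I_d)$ as $Zw+\xi$, where $Z=\langle w,\epsilon\rangle$ and $\xi=\Pi\epsilon$ are independent. For $v\in\mathbb R$, define

$$\alpha(v)=\frac{d}{dv}\,\mathbb EF\big(\mu+\sigma(vw+\xi)\big),\qquad V(v)=\operatorname{Var}F\big(\mu+\sigma(vw+\xi)\big).$$

Our prediction for the expected regret is

$$R=\Gamma_K\Big[\sqrt{\alpha^2+V}-\alpha\Big].\tag{4}$$

Let $Y=F(\mu+\sigma\epsilon)$ be the score of one candidate. For nonconstant $F$, set

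$$s=\sqrt{\operatorname{Var}Y},\qquad \rho=\operatorname{Corr}(Y,Z),\qquad \eta=\frac{\sigma^2L\sqrt{\log K}}{s}.\tag{5}$$

## 4 ANALYSIS OF LNR AT EVERY DIMENSION AND POOL SIZE

### 4.1 The uniform price of linear ranking

**Theorem 4.1 (Uniform scoring regret).** *There are absolute constants $c,C>0$ such that the following holds for all $d\ge1$, $K\ge2$, $\sigma>0$ and $\mu$, every unit vector $w$, and every nonconstant $L$-smooth $F$.*

*(a) Without further conditions,*

$$|\mathbb E\Delta-R|\le C\sigma^2L\log K,\tag{6}$$

$$\Big|\mathbb E\max_kF(\mu+\sigma\epsilon^{(k)})-\mathbb EY-c_Ks\Big|\le C\sigma^2L\log K.\tag{7}$$

*(b) If $\eta\le c$, then*

$$|\mathbb E\Delta-R|\le C\big(\eta R+\eta^2\sigma^2L\big).\tag{8}$$

*(c) Without further conditions,*

$$\Big|\frac{\mathbb E\Delta}{c_Ks}-(1-\rho)\Big|\le C\big(\eta\sqrt{1-\rho}+\eta^2\big).\tag{9}$$

Appendix A.1 contains the proof. Part (b) is the main statement. It gives $\mathbb E\Delta=(1+O(\eta))R$ whenever $R\gtrsim\eta\sigma^2L$. In the limit considered in (3), both error terms in (8) are $O(\sigma^4)$. Part (c) says that the classical jointly normal formula is valid for every smooth score once $1-\rho\gg\eta^2$.

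The order of (6) and the factor $\eta$ multiplying $R$ in (8) cannot be improved in this generality. Take $d=2$, $w=e_1$ and $F(\mu+\sigma x)=bx_2+\sigma^2Lx_2^2/2$. Then $R=c_K\sqrt{b^2+\sigma^4L^2/2}$. Comparing with the rule that ranks along $e_2$ gives $\mathbb E\Delta\ge bc_K+\sigma^2L(\mathbb EM_K^2-1)/2$. For $K\ge3$ and all large $b$, it follows from (13) below that $\mathbb E\Delta-R\ge c\sigma^2L\log K\asymp\eta R$.

### 4.2 The cubic regime and the worst case

**Corollary 4.2 (Cubic law for growing pools).** *Fix $d$, $\mu$ and an $L$-smooth $F$ that is twice differentiable at $\mu$, with $a>0$. Use the gradient direction. If $\sigma\to0$ and $K=K(\sigma)\ge2$ satisfies $\sigma^2\log K\to0$, then*

$$\mathbb E\Delta=\kappa\sigma^3+o\big(\sigma^3\log^{3/2}K\big).$$

*If $\nabla^2F$ is Lipschitz near $\mu$, the remainder is $O(\sigma^4\log^2K)$.*

For fixed $K$ this is (3) under weaker regularity. If $A>0$, then $\kappa\asymp\log^{3/2}K$, so $\mathbb E\Delta/(\kappa\sigma^3)\to1$ throughout the stated range.

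**Proposition 4.3 (Minimax regret with one gradient).** *Let $d\ge2$, $K\ge2$, $\sigma>0$ and $g\in\mathbb R^d$. With $a=\|g\|$ and $1/0=\infty$, set*

$$\lambda=\sigma L\sqrt{d+\log K},\qquad \mathcal M=\sigma\sqrt{\log K}\,\min\{\lambda,\lambda^2/a\}.$$

*For every $L$-smooth $F$ with $\nabla F(\mu)=g$, LNR with the gradient direction has $\mathbb E\Delta\le C\mathcal M$. Conversely, consider any randomized rule that selects one of the candidates and accesses $F$ only through $F(\mu)$ and $\nabla F(\mu)$. Its expected regret is at least $c\mathcal M$ for some such $F$.*

Both results are proved in Appendix A.2. For fixed $d$ and $A>0$, the upper bound shows that $\mathbb E\Delta/(\kappa\sigma^3)\to0$ if $\sigma^2\log K\to\infty$. Thus $\log K\asymp\sigma^{-2}$ is the scale at which the cubic law ends.

### 4.3 Proof of concept: quadratic scores

Let $F$ be quadratic with $a>0$, and use the gradient direction. Then

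$$\alpha(v)=\sigma a+\sigma^2v\,w^\top Hw,\qquad V(v)=\sigma^4(v^2A+B/2).$$

Suppose $Hw=0$ and $L=\|H\|_{\rm op}>0$. Then $B\ge L^2$, so $R\ge c_KV/(2s)\ge c\eta\sigma^2L$. For $\eta\le c$, (8) becomes

$$\mathbb E\Delta=(1+O(\eta))\,c_K\sigma\Big(\sqrt{a^2+\tfrac12\sigma^2B}-a\Big)=(1+O(\eta))\,\frac{2\kappa\sigma^3}{1+\sqrt{1+\sigma^2B/(2a^2)}}.\tag{10}$$

The regret is cubic in $\sigma$ when $\sigma^2B\ll a^2$ and quadratic when $\sigma^2B\gg a^2$. For $H=\pm L\Pi$ we have $\eta\le\sqrt{2\log K/(d-1)}$. If $\log K=o(d)$, formula (10) is therefore asymptotically exact at all noise levels at once. The cubic law already has the wrong constant at $\sigma\asymp a/(L\sqrt d)$.

## 5 APPLYING THE LAW TO TRAJECTORIES AND OTHER RULES

### 5.1 Summed regret

Run LNR for $t=T,\dots,1$ with deterministic scales $\sigma_t>0$ and $L$-smooth scores $F_t$. The mean $\mu_t$ and the direction $w_t$ may depend on the past. Let $x_{t-1}$ be the selected state. Define the summed regret and the summed gain over the base transition by

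$$\mathcal R=\mathbb E\sum_t\Delta_t,\qquad \mathcal G=\mathbb E\sum_t\big[F_t(x_{t-1})-\mathbb E_\epsilon F_t(\mu_t+\sigma_t\epsilon)\big],$$

where we assume the summands are integrable. If $F_t(y)$ is the expected terminal reward $r$ of the base sampler started from $x_{t-1}=y$, the second sum telescopes. In that case $\mathcal G\le\sup r-\mathbb E_{\rm base}\,r$ for every $T$.

**Proposition 5.1 (Trajectory-level rate).** *Let $d\ge2$. With gradient directions,*

$$\mathcal R\le CL\sqrt{(d+\log K)\log K}\ \sum_t\sigma_t^2.$$

*For any directions, if $\|\mathbb E_\epsilon\nabla^2F_t(\mu_t+\sigma_t\epsilon)\|_F\ge h\ge CL\sqrt{\log K}$ at every visited state, then*

$$\mathcal R\,(\mathcal R+\mathcal G)\ge\frac{c_K^2h^2}{16}\Big(\sum_t\sigma_t^2\Big)^2.\tag{11}$$

*Proof.* The upper bound is the sum of the bounds in Proposition 4.3. For (11), condition on the past at step $t$. Let $\delta_t$ and $\chi_t$ be the conditional expected regret and gain. The projection of $Y$ onto Hermite polynomials of degree two has variance $\frac12\sigma_t^4\|\mathbb E_\epsilon\nabla^2F_t\|_F^2$ and is orthogonal to $Z$. Hence

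$$1-\rho\ge\frac{1-\rho^2}2\ge\frac{\sigma_t^4h^2}{4s^2},\qquad \frac{\eta}{\sqrt{1-\rho}}\le\frac{2L\sqrt{\log K}}h.$$

If the constant in the hypothesis is large, (9) gives $\delta_t\ge c_Ks(1-\rho)/2$ and (7) gives $\delta_t+\chi_t\ge c_Ks/2$. Therefore $\sqrt{\delta_t(\delta_t+\chi_t)}\ge c_Kh\sigma_t^2/4$. Sum over $t$, take expectations, and apply Cauchy–Schwarz. □

With $\sigma_t^2\asymp1/T$, formally summing (3) suggests $\mathcal R\asymp T^{-1/2}$. Under the curvature hypothesis and bounded $\mathcal G$, the true rate for gradient LNR is $\mathcal R=\Theta(1)$ as $T\to\infty$.

The simplest diffusion model satisfies these hypotheses. Take standard normal data, $\mu_t=e^{-1/(2T)}x_t$, $\sigma_t^2=1-e^{-1/T}$ and $r(x)=-L\|x\|^2/2$, with $F_t$ the expected terminal reward. Then $\nabla^2F_t=-Le^{-(t-1)/T}I_d$, so we may take $h=L\sqrt d/e$, and $\mathcal G\le Ld/2$. For $d\ge C\log K$, (11) yields

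$$\mathcal R\ge cL\log K\quad\text{for every }T\text{ and every choice of directions.}$$

This is consistent with (3), which is not uniform over the visited states.

### 5.2 Corrected directions and mean shift

**Corrected direction.** Anonymous (2026) proposes approximating a solution of $\nabla F(\mu+\sigma c_Kw)=a'w$ with $a'>0$. For an exact solution with $\sigma L\sqrt{d+\log K}\le ca'$, Appendix A.2 shows that

$$\mathbb E\Delta\le C\sigma^3L^2d\sqrt{\log K}/a'.\tag{12}$$

The correction thus replaces the factor $d+\log K$ in Proposition 4.3 by $d$.

**Matched mean shift.** The function $v\mapsto\mathbb EF(\mu+\sigma(vw+\xi))$ is $\sigma^2L$-smooth. LNR averages it at $M_K$, and the matched mean shift averages it at $c_K+Z$. Both variables have mean $c_K$ and variance at most one, so the two expected scores differ by at most $\sigma^2L$. Consequently, when $\eta\to0$ and $R\gg\sigma^2L$, both methods trail exact selection by $(1+o(1))R$.

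## 6 CONCLUSION

The regret of linear noise ranking is described by the slope and variance of the score on parallel hyperplanes, with errors that contain no factor of the dimension. The cubic law is the small-noise limit of this description. The same formula gives the high-dimensional crossover, the minimax regret with one gradient, and a rate for the summed regret. We have not optimized the constants, and for $\eta>c$ the approximation is only additive. The trajectory result concerns summed local regret. It does not compare the terminal rewards of two samplers, and aggregated noises are not covered.

# Appendix

## A PROOFS

### A.1 PROOF OF THEOREM 4.1: THE UNIFORM LAW

We write the regret as a mixture of threshold losses $D(v)$ that do not involve $K$. Each loss is monotone in the slope of the score across the threshold. This lets us compare it with models of constant slope, which we evaluate by Gaussian replacement.

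#### A.1.1 SETTING AND NOTATION

Put $G(x)=F(\mu+\sigma x)$ and $\ell=\sigma^2L$, so $G$ is $\ell$-smooth. Write

$$S(v)=\sqrt{\alpha(v)^2+V(v)},\qquad p(v)=S(v)-\alpha(v),\qquad\theta=1+|v|,\qquad\bar\Phi=1-\Phi.$$

Thus $R=\Gamma_K[p]$. The notation $\|\cdot\|_q$ refers to $L^q$ norms of random variables.

We use the following standard facts (Boucheron et al., 2013; Talagrand, 1996). Here $X$ is a standard Gaussian vector.

* **Poincaré.** $\operatorname{Var}f(X)\le\mathbb E\|\nabla f(X)\|^2$ for locally Lipschitz $f$.
* **Concentration.** If $f$ is $\ell$-Lipschitz and centered, then $\Pr(|f(X)|>x)\le2e^{-x^2/(2\ell^2)}$ for $x\ge0$. Integrating gives $\|(|f(X)|-x)_+\|_2\le2\ell e^{-x^2/(4\ell^2)}$.
* **Gibbs principle.** $\log\mathbb E_Pe^f=\sup_\nu\{\mathbb E_\nu f-\mathrm{KL}(\nu\|P)\}$, over laws $\nu$ of finite relative entropy.
* **Transport.** If $P=\mathcal N(0,tI)$ with $t\le1$, the quadratic Wasserstein distance between $\nu$ and $P$ is at most $\sqrt{2\,\mathrm{KL}(\nu\|P)}$.

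Let $J=\{|v|\le3\sqrt{\log K}\}$. Outside $J$, the density of $\Gamma_K$ is at most $K^2\phi^2\le\phi$. Since $c_K\ge c_2>1/2$, this gives the first two bounds in

$$\Gamma_K[\mathbf 1_J]\ge\frac{c_K}2,\qquad\Gamma_K[\theta^j]\le Cc_K(\log K)^{j/2}\ \ (j\le4),\qquad \Gamma_K[v]\ge c\log K\ \ (K\ge3).\tag{13}$$

For the third, $\Gamma_K[v]\ge c_K^2-1$ handles large $K$. For each $K\ge3$, $\Gamma_K[v]>0$ because $\phi^2$ is even and $\Phi^{K-2}$ is strictly increasing. Together with $\gamma_K>0$ and Cauchy–Schwarz, (13) also gives $\gamma_K\asymp\log^{3/2}K$.

For an integrable random variable $U$ with quantile function $q_U$, define

$$\mathcal T_v(U)=\int_{\Phi(v)}^1q_U(u)\,du=\min_y\big\{\mathbb E(U-y)_++y\bar\Phi(v)\big\}.\tag{14}$$

The minimum is attained at a $\Phi(v)$-quantile (Rockafellar and Uryasev, 2002). The second form shows that $\mathcal T_v$ is subadditive. By Jensen's inequality, it does not decrease when an independent centered variable is added. For $U\sim\mathcal N(0,\beta^2)$ with $\beta\ge0$, it equals $\beta\phi(v)$. The threshold loss is

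$$D(v)=\mathcal T_v(Y)-\mathbb E\big[Y\mathbf 1\{Z>v\}\big].$$

#### A.1.2 PREPARATORY LEMMAS

**Lemma A.1 (Threshold representation).** *We have*

$$\mathbb E\Delta=\Gamma_K[D/\phi],\qquad \mathbb E\max_kG(\epsilon^{(k)})-\mathbb EY=\Gamma_K\big[\mathcal T_v(Y-\mathbb EY)/\phi(v)\big].$$

*Proof.* Let $\psi=K\Phi^{K-1}$, so that $\Gamma_K$ has density $\psi'\phi$. By Fubini's theorem,

$$\mathbb E\max_kG(\epsilon^{(k)})=\int_0^1q_Y(u)Ku^{K-1}du=\int\mathcal T_v(Y)\,\psi'(v)\,dv,$$

$$\mathbb EG(\epsilon^{(k^{\rm lin})})=\mathbb E[Y\psi(Z)]=\int\mathbb E\big[Y\mathbf 1\{Z>v\}\big]\psi'(v)\,dv.$$

Subtraction gives the first claim. The first identity applied to $G-\mathbb EY$ gives the second. □

**Lemma A.2 (Stability of slices).** *Let $P(v)=(\alpha(v),\sqrt{V(v)})$ and $\bar P=s(\rho,\sqrt{1-\rho^2})$. Then*

$$\|P(v)-P(v')\|\le2\ell|v-v'|,\qquad\|P(v)-\bar P\|\le2\ell\theta.$$

*Consequently $\sqrt{2Sp}$ is $4\ell$-Lipschitz, and*

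$$|S(v)-s|\le2\ell\theta,\qquad|p(v)-s(1-\rho)|\le4\ell\theta,\qquad\big|\sqrt{2S(v)p(v)}-s\sqrt{2(1-\rho)}\big|\le4\ell\theta.\tag{15}$$

*Proof.* The function $\alpha(v)=\mathbb E\,\partial_wG(vw+\xi)$ is $\ell$-Lipschitz. So is $\sqrt V$, by Poincaré's inequality for $G(vw+\xi)-G(v'w+\xi)$.

Fix $v$ and put $\chi(\xi)=\partial_wG(vw+\xi)-\alpha(v)$, a centered $\ell$-Lipschitz function. Let $Y'=G(vw+\xi)+\alpha(v)Z$. The gradient of $Y-Y'$ with respect to $\epsilon$ is

$$\nabla G(Zw+\xi)-\nabla G(vw+\xi)+\chi(\xi)w.$$

By Poincaré's inequality, $Y-Y'$ has standard deviation at most $\ell\sqrt{1+v^2}+\ell\le2\ell\theta$. On centered variables, consider the map

$$U\mapsto\big(\mathbb E[UZ],\ \|U-\mathbb E[UZ]Z\|_2\big).$$

It is 1-Lipschitz from $L^2$ to $\mathbb R^2$, and it sends the centered versions of $Y$ and $Y'$ to $\bar P$ and $P(v)$.

The consequences follow because both $\|P\|-P_1$ and

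$$\sqrt{2\|P\|(\|P\|-P_1)}=\big\|P-\|P\|e_1\big\|$$

are 2-Lipschitz functions of $P\in\mathbb R^2$. □

**Lemma A.3 (Gaussian replacement).** *Let $f$ be $\ell$-smooth and let $X$ be a standard Gaussian vector, with $\mathbb Ef(X)=0$ and $\operatorname{Var}f(X)=V$. Let $N$ be an independent standard normal and let $v\in\mathbb R$.*

*(i) $\|f(X)\|_4\le C(\sqrt V+\ell)$.*

*(ii) $|\mathcal T_v(f(X))-\sqrt V\phi(v)|\le4\ell\theta\,\phi(v)$.*

*(iii) If $\beta\ge80\ell\theta$ and $V\le4\beta^2$, then*

$$\big|\mathcal T_v(f(X)+\beta N)-\sqrt{\beta^2+V}\,\phi(v)\big|\le C\ell\theta\,\phi(v)\,V/\beta^2.$$

*Proof. Step 1: embedding.* Let $(W_t)_{0\le t\le1}$ be a Brownian motion independent of $N$. Set

$$u_t(x)=\mathbb Ef(x+\sqrt{1-t}\,X),\qquad Y_t=u_t(W_t),\qquad b_t^2=\mathbb E\|\nabla u_t(W_t)\|^2.$$

By Itô's formula, $dY_t=\langle\nabla u_t(W_t),dW_t\rangle$, with $Y_0=0$ and $Y_1=f(W_1)$. Hence $\int_0^1b_t^2dt=V$. The process $\nabla u_t(W_t)$ is a martingale, so $b_t$ is nondecreasing.

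Each $\nabla u_t$ is $\ell$-Lipschitz. If $\nu$ has relative entropy $h$ with respect to the law of $W_t$, the transport inequality gives

$$\Big|\big(\mathbb E_\nu\|\nabla u_t\|^2\big)^{1/2}-b_t\Big|\le\ell\sqrt{2h}.\tag{16}$$

*Step 2: exponential moments.* By (16), $\mathbb E_\nu\|\nabla u_t\|^2\le2b_t^2+4\ell^2h$. For $|\tau|\le1/(3\ell)$, the Gibbs principle therefore gives

$$\mathbb E\exp\big(2\tau^2(\|\nabla u_t(W_t)\|^2-2b_t^2)\big)\le1.$$

Let $Q_t$ be the quadratic variation of $Y_t$. Jensen's inequality over $t\in[0,1]$ yields $\mathbb Ee^{2\tau^2Q_1}\le e^{4\tau^2V}$. The process $e^{2\tau Y_t-2\tau^2Q_t}$ is a positive local martingale, so its mean is at most one. By Cauchy–Schwarz,

$$\log\mathbb Ee^{\tau Y_t}\le2\tau^2V\qquad\text{for }|\tau|\le1/(3\ell).\tag{17}$$

Taking $t=1$ and $\tau=\pm1/(3(\sqrt V+\ell))$ proves (i).

*Step 3: interpolation.* For $\beta>0$, put

$$\beta_t^2=\beta^2+\int_t^1b_{t'}^2\,dt',\qquad U_t=Y_t+\beta_tN.$$

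Then $U_0\sim\mathcal N(0,\beta^2+V)$, and $U_1$ has the law of $f(X)+\beta N$. The function $j(x,z)=\mathbb E(x+\sqrt zN)_+$ satisfies $\partial_x^2j=2\partial_zj=\phi(x/\sqrt z)/\sqrt z$. Itô's formula for $j(Y_t-y,\beta_t^2)$ gives

$$\partial_t\,\mathbb E(U_t-y)_+=\frac1{2\beta_t}\mathbb E\Big[\big(\|\nabla u_t(W_t)\|^2-b_t^2\big)\,\phi\Big(\frac{y-Y_t}{\beta_t}\Big)\Big].\tag{18}$$

The right side is continuous in $(t,y)$. The variable $U_t$ has a positive density and a jointly continuous distribution function, so its $\Phi(v)$-quantile $y_t$ is continuous in $t$. Compare the minimum (14) at two nearby times, using each minimizer in turn. This shows that $\frac d{dt}\mathcal T_v(U_t)$ equals (18) at $y=y_t$.

Let $\zeta=(y_t-Y_t)/\beta_t$, so that $\mathbb E\Phi(\zeta)=\Phi(v)$. Since $\phi\circ\Phi^{-1}$ is concave, $\mathbb E\phi(\zeta)=m\,\phi(v)$ for some $m\in(0,1]$. Let $\nu$ have density $\phi(\zeta)/\mathbb E\phi(\zeta)$ with respect to the law of $W_t$, and let $h$ be its relative entropy. By (16) and (18),

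$$\Big|\frac d{dt}\mathcal T_v(U_t)\Big|=\frac{m\,\phi(v)}{2\beta_t}\,\big|\mathbb E_\nu\|\nabla u_t\|^2-b_t^2\big|\le\frac{m\,\phi(v)}{\beta_t}\big(\ell b_t\sqrt{2h}+\ell^2h\big).\tag{19}$$

*Step 4: proof of (ii).* The density of $\nu$ is at most $e^{v^2/2}/m$, so $h\le v^2/2+\log(1/m)$. It follows that $mh\le\theta^2/2$ and $m\sqrt{2h}\le\theta$. Monotonicity of $b_t$ gives $\beta_t\ge b_t\sqrt{1-t}$.

Choose $\beta=\ell\theta$. Then (19) is at most $\ell\theta\phi(v)\big((1-t)^{-1/2}+\tfrac12\big)$, whose integral is $\frac52\ell\theta\phi(v)$. Finally, both

$$\mathcal T_v(f(X)+\beta N)-\mathcal T_v(f(X))\qquad\text{and}\qquad\big(\sqrt{\beta^2+V}-\sqrt V\big)\phi(v)$$

lie in $[0,\beta\phi(v)]$. This proves (ii).

*Step 5: proof of (iii).* Here we need a smaller bound on $h$. We have $\beta^2\le\beta_t^2\le5\beta^2$. By (17),

$$\log\mathbb Ee^{\pm\theta U_t/\beta}\le11\theta^2.$$

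Both tails of $U_t$ at $y_t$ have probability at least $\bar\Phi(|v|)\ge\phi(\theta)$. Markov's inequality gives $\phi(\theta)\le\exp(11\theta^2-\theta|y_t|/\beta)$, and hence $|y_t|\le13\theta\beta$. Thus $\tau=y_t/\beta_t^2$ satisfies

$$|\tau|\le13\theta/\beta\le1/(6\ell).$$

The density of $\nu$ is proportional to $\exp(\tau u_t-u_t^2/(2\beta_t^2))$. By Jensen's inequality, the logarithm of its normalizing constant is at least $-V/(2\beta^2)$. Therefore $h\le\tau\mathbb E_\nu u_t+V/(2\beta^2)$. The Gibbs principle and (17) give $2\tau\mathbb E_\nu u_t\le h+8\tau^2V$. Since $h$ is finite, these combine to

$$h\le8\tau^2V+V/\beta^2\le C\theta^2V/\beta^2.$$

Insert this into (19) and use $m\le1$ and $\int_0^1b_t\,dt\le\sqrt V$. The integral over $t$ is at most

$$C\phi(v)\Big(\frac{\ell\theta V}{\beta^2}+\frac{\ell^2\theta^2V}{\beta^3}\Big)\le C\phi(v)\frac{\ell\theta V}{\beta^2}.\qquad\square$$

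#### A.1.3 THE LOSS AT ONE THRESHOLD

**Proposition A.4.** *For every $v$,*

$$|D(v)/\phi(v)-p(v)|\le C\ell\theta.\tag{20}$$

*If $s\ge300\ell\theta$, then*

$$|D(v)/\phi(v)-p(v)|\le C\,\frac{\ell\theta}s\Big(p(v)+\frac{\ell^2}s\Big).\tag{21}$$

*Proof.* Fix $v$ and suppress it in $\alpha,V,S,p$. Adding a constant to $G$ changes neither side, so assume that $f(\xi)=G(vw+\xi)$ is centered.

*Step 1: the additive bound.* We have

$$D(v)=\mathcal T_v(Y-\mathbb EY)-\operatorname{Cov}\big(Y,\mathbf 1\{Z>v\}\big).$$

By Lemma A.3(ii) and (15), the first term is $\phi(v)(S+O(\ell\theta))$.

For the second, write $\mathbb E[Y\mid Z]=\alpha(Z-v)+E$, where $|E|\le\ell(Z-v)^2/2$. The linear part contributes $\alpha\phi(v)$. For $v\ge0$ we have $\mathbb E[(Z-v)^2\mid Z>v]\le1$ and $\bar\Phi(v)\le C\phi(v)/\theta$. Thus

$$\big|\operatorname{Cov}(E,\mathbf 1\{Z>v\})\big|\le\ell\theta^2\bar\Phi(v)\le C\ell\theta\phi(v).$$

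For $v<0$, use the complementary event. This proves (20).

Now assume $s\ge300\ell\theta$, so that $|S-s|\le s/150$. If $\alpha\le\sqrt V$, then $p\ge(1-2^{-1/2})S\ge s/4$, and (20) implies (21). We may therefore assume $\alpha>\sqrt V$. In this case

$$s/2\le\alpha\le2s,\qquad\alpha\ge200\ell\theta,\qquad V=p\,(S+\alpha)\le3sp.$$

It suffices to prove

$$|D(v)-p\,\phi(v)|\le C\phi(v)\,\ell\theta\,(V+\ell^2)/\alpha^2.\tag{22}$$

*Step 2: monotonicity in the slope.* For a square-integrable random slope $\beta=\beta(Z,\xi)$, define

$$\mathcal L(\beta,y)=\mathbb E\big(\operatorname{sign}(Z-v)\,(y-f(\xi))-\beta|Z-v|\big)_+,\qquad\mathcal D(\beta)=\min_y\mathcal L(\beta,y).$$

With $U=f(\xi)+\beta(Z-v)$, we have $\mathcal L(\beta,y)=\mathbb E[(U-y)_+-(U-y)\mathbf 1\{Z>v\}]$. Hence, by (14),

$$\mathcal D(\beta)=\mathcal T_v(U)-\mathbb E\big[U\mathbf 1\{Z>v\}\big].\tag{23}$$

By its definition, $\mathcal D$ is nonincreasing under pointwise increases of $\beta$.

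The true slope is $\beta_0=(Y-f(\xi))/(Z-v)$, and $\mathcal D(\beta_0)=D(v)$. With $\chi$ as in Lemma A.2, Taylor's inequality gives

$$|\beta_0-\alpha|\le|\chi(\xi)|+\ell|Z-v|/2.\tag{24}$$

Let $\beta_1$ be $\beta_0$ clipped to $[\alpha/2,3\alpha/2]$. Let $\beta_2$ be $\beta_0$ clipped to the smaller interval $[\alpha-6\ell\theta,\alpha+6\ell\theta]$.

*Step 3: the first clipping.* Since $\ell|v|\le\alpha/4$, (24) gives

$$|\beta_0-\beta_1|\le(|\chi|-\alpha/4)_++\tfrac12(\ell|Z|-\alpha/4)_+.$$

By Cauchy–Schwarz and Gaussian concentration,

$$|\mathcal D(\beta_0)-\mathcal D(\beta_1)|\le\mathbb E\big[|Z-v|\,|\beta_0-\beta_1|\big]\le3\ell\theta\,e^{-\alpha^2/(64\ell^2)}\le C\phi(v)\,\ell\theta\,\ell^2/\alpha^2.\tag{25}$$

For the last inequality, split the exponential into two equal factors. One is at most $e^{-\theta^2}\le C\phi(v)$, and the other is at most $128\ell^2/\alpha^2$.

*Step 4: locating the minimizers.* Let $\beta$ take values in $[\alpha/2,3\alpha/2]$. Integrating over $Z$ with $\phi\le1/2$ gives

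$$\mathcal L(\beta,0)\le\mathbb E\big(|f(\xi)|-\alpha|Z-v|/2\big)_+\le V/\alpha.$$

Suppose $|y|>4\sqrt V$. The event $|f(\xi)|\le|y|/2$ has probability at least $3/4$. The independent event

$$\operatorname{sign}(Z-v)=\operatorname{sign}y,\qquad|Z-v|\le\min\{1,|y|/(6\alpha)\}$$

has probability at least $\phi(\theta)\min\{1,|y|/(6\alpha)\}$. On their intersection, the integrand of $\mathcal L$ is at least $|y|/4$. Thus

$$\mathcal L(\beta,y)\ge\tfrac3{16}\,\phi(\theta)\,|y|\min\{1,|y|/(6\alpha)\}.$$

Compare this with $V/\alpha$ and use $\sqrt V\le\alpha$. Every minimizer $y$ satisfies $|y|\le6\sqrt V/\phi(\theta)$. By Lemma A.3(i), it also satisfies

$$\|f(\xi)-y\|_4^2\le Ce^{\theta^2}(V+\ell^2).\tag{26}$$

*Step 5: the second clipping.* Let $y$ minimize either $\mathcal L(\beta_1,\cdot)$ or $\mathcal L(\beta_2,\cdot)$. Both integrands vanish unless $|Z-v|\le2|f(\xi)-y|/\alpha$. They differ by at most $|Z-v|\,|\beta_1-\beta_2|$, and by (24),

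$$|\beta_1-\beta_2|\le(|\chi|-3\ell\theta)_++\tfrac\ell2(|Z|-5\theta)_+.$$

Integrate first over $Z$, using $\phi\le1$ and $\phi(z)(|z|-5\theta)_+\le e^{-2\theta^2}$. This gives

$$|\mathcal L(\beta_1,y)-\mathcal L(\beta_2,y)|\le\frac4{\alpha^2}\,\mathbb E\Big[(f(\xi)-y)^2\Big((|\chi|-3\ell\theta)_++\ell e^{-2\theta^2}\Big)\Big].$$

Concentration gives $\|(|\chi|-3\ell\theta)_+\|_2\le2\ell e^{-2\theta^2}$. Apply Cauchy–Schwarz and (26) at each of the two minimizers. We obtain

$$|\mathcal D(\beta_1)-\mathcal D(\beta_2)|\le Ce^{-\theta^2}\ell\,(V+\ell^2)/\alpha^2\le C\phi(v)\,\ell\,(V+\ell^2)/\alpha^2.\tag{27}$$

*Step 6: constant slopes.* By monotonicity,

$$\mathcal D(\alpha+6\ell\theta)\le\mathcal D(\beta_2)\le\mathcal D(\alpha-6\ell\theta).$$

Each constant $\beta=\alpha\pm6\ell\theta$ is at least $\alpha/2$, so it satisfies the hypotheses of Lemma A.3(iii). Since $Z$ is independent of $\xi$, that lemma and (23) give

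$$\frac{\mathcal D(\beta)}{\phi(v)}=\frac{\mathcal T_v(f(\xi)+\beta Z)}{\phi(v)}-\beta=\sqrt{\beta^2+V}-\beta+O\Big(\frac{\ell\theta V}{\alpha^2}\Big).$$

The derivative of $\sqrt{\beta^2+V}-\beta$ has absolute value at most $V/(2\beta^2)$. Hence $\mathcal D(\beta_2)/\phi(v)=p+O(\ell\theta V/\alpha^2)$. Together with (25) and (27), this proves (22). □

#### A.1.4 INTEGRATION OVER THRESHOLDS

*Proof of Theorem 4.1.* Let $I=\{v:s\ge300\ell\theta\}$. On $I$ we have $S\asymp s$.

*Part (a).* Integrate (20) and Lemma A.3(ii) using Lemma A.1. By (13), $\Gamma_K[\theta]\le C\log K$. This gives (6) and (7).

*Part (b).* On $J$ we have $\theta\le5\sqrt{\log K}$, so $J\subset I$ once $\eta\le1/1500$. We split $\Gamma_K[|D/\phi-p|]$ into three regions.

On $J$, (21) bounds the contribution by $C\eta\,(R+c_K\ell^2/s)$.

On $I\setminus J$, we first bound $p$. By (13), some $v'\in J$ has $p(v')\le2R/c_K$. Since $\sqrt{2Sp}$ is $4\ell$-Lipschitz and $|v'|\le|v|$,

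$$p(v)\le C\big(R/c_K+\ell^2\theta^2/s\big).$$

The density of $\Gamma_K$ is at most $\phi$ here. Thus (21) bounds this contribution by $C(\ell/s)(R+\ell^2/s)$.

Outside $I$ we have $1\le(300\ell\theta/s)^2$, and the density is again at most $\phi$. Thus (20) bounds the contribution by $C\ell^3/s^2$.

Since $c_K\ell/s\le C\eta$, the three bounds sum to at most $C(\eta R+\eta^2\ell)$.

*Part (c).* Put $x=\ell\theta/s$. We claim that for every $v$,

$$\Big|\frac{D(v)}{s\,\phi(v)}-(1-\rho)\Big|\le C\big(x\sqrt{1-\rho}+x^2\big).\tag{28}$$

Outside $I$, (15) and (20) bound the left side by $Cx$, and $x\le300x^2$ there. On $I$, (15) gives $S/s=1+O(x)$ and $\sqrt{Sp}/s=\sqrt{1-\rho}+O(x)$. Hence $p/s=1-\rho+O(x\sqrt{1-\rho}+x^2)$, and (21) yields (28). Integrating (28) against $\Gamma_K/c_K$ and using (13) proves (9). □

### A.2 GRADIENT AND CORRECTED DIRECTIONS

#### A.2.1 SETTING

Suppose $\nabla F(\mu+\sigma v_0w)=aw$ with $a\ge0$. The gradient direction corresponds to $v_0=0$. Apply Jensen's inequality along $w$ and Poincaré's inequality on $w^\perp$:

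$$(\alpha(v)-\sigma a)^2+V(v)\le\mathbb E\|\nabla G(vw+\xi)-\nabla G(v_0w)\|^2\le n(v)^2,$$

where $n(v)=\ell\sqrt{(v-v_0)^2+d}$. The left side equals $(S-\sigma a)^2+2\sigma ap$. The inequality also gives $S\le\sigma a+n$ and $\alpha\ge\sigma a-n$. Moreover, $s\ge\mathbb E[YZ]=\mathbb E\,\partial_wG(\epsilon)$. Therefore

$$p(v)\le\min\Big\{2n(v),\frac{n(v)^2}{2\sigma a}\Big\},\qquad s\ge\sigma a-\ell\sqrt{v_0^2+d}.\tag{29}$$

#### A.2.2 PROOF OF COROLLARY 4.2

Implied constants in this proof may depend on $F$, $L$, $\mu$ and $d$, but not on $\sigma$ or $K$.

*Step 1: reduction to the variance.* By (29) and (13), $\eta=O(\sigma\sqrt{\log K})$ and $R=O(\sigma^3\log^{3/2}K)$. Hence (8) gives $\mathbb E\Delta=R+O(\sigma^4\log^2K)$. Next,

$$\Big|p-\frac V{2\sigma a}\Big|\le\frac{Cn^3}{(\sigma a)^2}.$$

If $n\le\sigma a/2$, this follows from $p=V/(S+\alpha)$, $|S+\alpha-2\sigma a|\le2n$ and $V\le n^2$. Otherwise, both terms on the left are at most $n^2/(2\sigma a)\le n^3/(\sigma a)^2$. By (13),

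$$\mathbb E\Delta=\frac{\Gamma_K[V]}{2\sigma a}+O(\sigma^4\log^2K).\tag{30}$$

*Step 2: evaluation of the variance.* Let

$$\omega(u)=\sup_{0<\|y\|\le u}\frac{\|\nabla F(\mu+y)-g-Hy\|}{\|y\|}.$$

Then $\omega\le2L$ and $\omega(u)\to0$ as $u\to0$. On the slice $x=vw+\xi$, the quadratic Taylor polynomial of $G$ has variance $\sigma^4(v^2A+B/2)$. Poincaré's inequality for the Taylor remainder gives

$$\Big|\sigma^{-2}\sqrt{V(v)}-\sqrt{v^2A+B/2}\Big|^2\le\mathbb E_\xi\big[\|x\|^2\omega(\sigma\|x\|)^2\big].$$

Average over $v$ with law $\Gamma_K/c_K$. By (13), $\mathbb E\|x\|^2=O(\log K)$ and $\mathbb E\|x\|^4=O(\log^2K)$. For each $u>0$, the averaged right side is at most

$$\omega(u)^2\,\mathbb E\|x\|^2+4L^2\sigma^2u^{-2}\,\mathbb E\|x\|^4.$$

Since $\sigma^2\log K\to0$ and $u$ is arbitrary, that average is $o(\log K)$. By Cauchy–Schwarz,

$$\sigma^{-4}\Gamma_K[V]=\gamma_KA+c_KB/2+o(\log^{3/2}K).$$

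If the Hessian is Lipschitz near $\mu$, then $\omega(u)=O(u)$. The average is then $O(\sigma^2\log^2K)$, and the last remainder is $O(\sigma\log^2K)$. Substituting into (30) proves both claims. □

#### A.2.3 PROOF OF PROPOSITION 4.3 AND OF (12)

*Step 1: upper bounds.* Constant scores have zero regret, so assume $F$ is nonconstant. By (29) and (13), $R\le C\mathcal M$. Fix a large absolute constant $C_1$. If $a\le C_1\lambda$, then $\ell\log K\le\sigma\lambda\sqrt{\log K}\le C_1\mathcal M$, and (6) suffices. Otherwise $s\ge\sigma a/2$ and $\eta\le2/C_1$. Then (8) gives

$$\mathbb E\Delta\le C(R+\eta\ell)\le C\Big(R+\frac{\sigma^3L^2\sqrt{\log K}}a\Big),\tag{31}$$

which is at most $C\mathcal M$.

For (12), use (29) with $v_0=c_K$ and $a'$ in place of $a$. The hypothesis gives $s\ge\sigma a'/2$ and makes $\eta$ small, so (31) holds with $a'$. Gaussian concentration for $M_K$ gives

$$\Gamma_K[(v-c_K)^2]=\mathbb E\big[M_K(M_K-c_K)^2\big]\le Cc_K.$$

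Hence $R\le Cc_K\sigma^3L^2d/a'$, which proves (12).

*Step 2: reduction of the lower bound to LNR.* Consider the two scores

$$G_\pm(x)=\sigma\langle g,x\rangle\pm\tfrac12\sigma^2x^\top Hx,\qquad\|H\|_{\rm op}\le L.$$

An admissible rule selects the same index for both. The sum of its two selected scores is $2\sigma\langle g,\epsilon^{(k)}\rangle$, which LNR maximizes. So the sum of its two regrets is at least the corresponding sum for LNR, and hence at least the regret of LNR on $G_+$. It remains to choose $H$ so that this last regret has expectation at least $c\mathcal M$.

*Step 3: large dimension.* Suppose $d\ge C_2\log K$ for a large absolute constant $C_2$, and take $H=L\Pi$. Then $\alpha=\sigma a$, $V=\ell^2(d-1)/2$ and $s^2=\alpha^2+V$. The parameter $\eta$ is small, and $R\ge c_KV/(2s)\ge c\eta\ell$. By (8),

$$\mathbb E\Delta\ge R/2\ge c\,c_K\min\{\sqrt V,\ V/(\sigma a)\}\ge c\mathcal M.$$

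*Step 4: small dimension.* Suppose $d<C_2\log K$. Then

$$\mathcal M\asymp\ell\log K\cdot\min\big\{1,\ \ell\sqrt{\log K}/(\sigma a)\big\}.$$

Choose a unit vector $u\perp w$ and take $H=L(wu^\top+uw^\top)$. LNR has expected score $\sigma ac_K$. For $0\le\vartheta\le1$, the rule that ranks along $w\cos\vartheta+u\sin\vartheta$ has expected score

$$\sigma ac_K\cos\vartheta+\ell\sin\vartheta\cos\vartheta\,(\mathbb EM_K^2-1).$$

Exact selection does at least as well. For $K\ge3$, (13) therefore gives

$$\mathbb E\Delta\ge c\,\ell\vartheta\log K-\sigma ac_K\vartheta^2/2.$$

Taking $\vartheta$ to be a small absolute multiple of $\min\{1,\ell\sqrt{\log K}/(\sigma a)\}$ yields $\mathbb E\Delta\ge c\mathcal M$.

For $K=2$, condition on the linear scores $z_1,z_2$. The rejected candidate's score minus the selected one's is normal, with mean $-\sigma a|z_1-z_2|$ and variance $\ell^2(z_1^2+z_2^2)$. The event

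$$1\le z_1\le2,\qquad|z_1-z_2|\le\min\{1,\ell/(\sigma a)\}$$

has probability at least $c\min\{1,\ell/(\sigma a)\}$. On it, the conditional expected regret is at least $\ell\,\mathbb E(Z-1)_+$. This again gives $\mathbb E\Delta\ge c\mathcal M$. □
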